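# Exchange Inequalities and Two-Sided Rounding for Matroid Optimization Problems with Arbitrary Monomials in the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of a polynomial over the bases or the independent sets of a matroid, with no condition on the degrees, signs or overlaps of its monomials. We introduce exchange inequalities for the linearized polytope. Given a point $x$, a deterministic polynomial-time procedure either finds a violated valid inequality or returns a distribution on bases with marginals $x_e$. In this distribution every monomial $I$ is present with probability between $x_I^{|I|}-\varepsilon$ and $\prod_{e\in I}x_e+\varepsilon$. Consequently, a sum of terms with at most one non-linear monomial each can be optimized with essentially the worst-case guarantee that independent rounding would have if it were feasible. For example, every quadratic objective can be maximized up to the error $(\frac14+\varepsilon)\sum|c_{ef}|$. If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, the guarantee over bases is best possible for every such term, in every degree. Fixed levels of the hierarchies of Fischer, Fischer and McCormick and of Sherali and Adams do not provide it.

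**Keywords:** Polynomial 0-1 Programming, Matroids, Valid Inequalities, Dependent Rounding, Approximation

**MSC2020:** 90C57, 90C27, 68W25

## 1 Introduction

Linear optimization over a matroid is solved by the greedy algorithm, whereas quadratic objectives already lead to NP-hard problems. The polyhedral approach replaces each non-linear monomial $\prod_{e\in I}x_e$ by a variable $x_I$ and looks for inequalities that link the new variables to the matroid. Complete descriptions are known for spanning trees with one quadratic monomial [BK14, FF13] and for matroids with nested monomials [FFM17a].

Fischer, Fischer and McCormick [FFM17b] described the polytope with all monomials on a given set of elements and derived from it a hierarchy of relaxations for general polynomials. They proposed to study unrelated monomials without adding further ones, and to compare the bounds of their hierarchy with those of others. We take up both questions. A tractable complete description cannot be expected for arbitrary monomials, so we ask how good a bound can be if it has to be computed in polynomial time.

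For monomials with negative coefficients there is a classical method. Pipage rounding [AS04, CCPV11] and swap rounding [CVZ10] turn a point of the base polytope into a random basis whose elements are negatively correlated. For a submodular objective this is at least as good as rounding all variables independently. One obtains, e.g., the ratio $\frac12$ for maximum cuts over bases [MPV25].

For a monomial with a positive coefficient, negative correlation is harmful, and a *lower* bound on the probability of the monomial is needed. Ghadiri, Santiago and Shepherd [GSS21] round quadratic functions with non-negative coefficients, with a loss that depends on parameters of the matroid and the coefficients. Lee, Sviridenko and Vondrák [LSV13] showed that lift-and-project relaxations are weak for the related matroid matching problem.

Our main result is a rounding theorem that controls all monomials from both sides at once. Unless it finds a violated valid inequality, it produces a random basis $B$ with

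$$\Pr[e\in B]=x_e,\qquad x_I^{|I|}-\varepsilon\le\Pr[I\subseteq B]\le\prod_{e\in I}x_e+\varepsilon .$$

It needs one variable per monomial and an independence oracle, and the degrees may be unbounded. A sharper form of the lower bound shows that the guarantee of independent rounding, known for submodular terms, also holds for every term consisting of one monomial and an affine function. This includes all functions of two variables.

Under the Unique Games Conjecture [Kho02], any improvement of this guarantee over bases is NP-hard. This determines the best additive error for monomials of each degree and sign, and the best ratio for each Boolean maximum 2-CSP over matroid bases. A proof of the conjecture has been released as a preprint [Ope26]. We keep it as an explicit hypothesis, which is used only for the hardness statements.

Several tools are borrowed. The rounding performs single exchanges taken from Brualdi's bijections [Bru69], as does the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [GKSS26] for monotone submodular maximization. What is new is that the monomial variables constrain the exchanges. Separating only when a rounding attempt fails is the technique of Carr et al. [CFLP00]. The hardness proof follows the scheme of Khot et al. [KKMO07].

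Section 1.1 fixes notation, and Section 2 introduces the exchange inequalities. Section 3 proves the rounding theorem. Section 4 derives the guarantees and compares them with the hierarchies. Section 5 contains the hardness results, and Section 6 lists open questions. The details of the reduction are in the Appendix.

### 1.1 Preliminaries

Let $M$ be a matroid on $E$, $|E|=n$, with rank function $r$ and set of bases $\mathcal B$. It is given by an independence oracle. We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$. The *exchange pairs* of $B\in\mathcal B$ are

$$X(B)=\{(u,v): u\in B,\ v\notin B,\ B-u+v\in\mathcal B\}.$$

**Theorem 1** (Brualdi [Bru69]). *For $B,B'\in\mathcal B$ there is a bijection $\sigma\colon B'\setminus B\to B\setminus B'$ with $(\sigma(v),v)\in X(B)$ for all $v$.*

The base polytope $Q_M$ is described by non-negativity, the rank inequalities and $\sum_e x_e=r(E)$ [Edm70]. For a rational point one can find in polynomial time either a violated constraint of this system or a representation as a convex combination of at most $n+1$ bases [Cun84, GLS93].

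Let $\chi^S_I$ be one if $I\subseteq S$ and zero otherwise, and put $\chi^S_e=\chi^S_{\{e\}}$. All polynomials are multilinear with rational coefficients, and we identify them with set functions. For a polynomial $g$ and $p\in[0,1]^E$, the value $g(p)$ is the expectation of $g$ when the elements are chosen independently with probabilities $p_e$. The *concave envelope* $g^+(p)$ is the largest expectation of $g$ over all distributions with marginals $p$. By $\|g\|$ we denote the sum of the absolute values of the coefficients of the non-linear monomials of $g$.

## 2 Matroid Optimization Problems with Arbitrary Monomials

For a polynomial $f$ we consider

$$\mathrm{OPT}=\max\{f(B):B\in\mathcal B\}.$$

Optimization over independent sets is a special case: add $r(E)$ coloops that do not occur in $f$, and truncate to rank $r(E)$.

Let $\mathcal J$ be an explicitly given family of subsets of $E$, each of size at least two. The linearized polytope is

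$$Q_M^{\mathcal J}=\operatorname{conv}\{((\chi^B_e)_{e\in E},(\chi^B_I)_{I\in\mathcal J}):B\in\mathcal B\}.$$

For $x\in\mathbb R^{E\cup\mathcal J}$ let $x_E$ be its restriction to the original variables. The standard linearization consists of the valid inequalities

$$0\le x_I\le x_e\quad(e\in I),\qquad \sum_{e\in I}(1-x_e)\ge 1-x_I,\qquad I\in\mathcal J. \tag{1}$$

**Definition 2.** Let $B\in\mathcal B$ and $a\in\mathbb R^E$, and let $z_{I,v}\ge0$ for $I\in\mathcal J$, $v\in I\setminus B$. Suppose that

$$a_v+\sum_{I\in\mathcal J:\ v\in I,\ u\notin I}z_{I,v}\le a_u\qquad\text{for all }(u,v)\in X(B). \tag{2}$$

Then the following is an *exchange inequality at $B$*:

$$\sum_{e\in E}a_ex_e+\sum_{I\in\mathcal J}\Big(\sum_{v\in I\setminus B}z_{I,v}\Big)x_I\le\sum_{e\in B}a_e . \tag{3}$$

**Lemma 3.** *The exchange inequalities are valid for $Q_M^{\mathcal J}$.*

*Proof.* Let $B'\in\mathcal B$ and take $\sigma$ from Theorem 1. If $I\subseteq B'$ and $v\in I\setminus B$, then $v\in B'\setminus B$ and $\sigma(v)\notin I$. Hence $z_{I,v}$ occurs in (2) for the pair $(\sigma(v),v)$. Summing (2) over all these pairs and dropping the remaining non-negative terms gives (3) for $B'$. □

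**Example 4.** For one monomial $I$, the extended rank inequality of [FFM17a, FFM17b] for $T\subseteq E$ is

$$\sum_{e\in T}x_e+\beta_I(T)x_I\le r(T),\qquad \beta_I(T)=|I\setminus T|+r(T)-r(T\cup I).$$

This is an exchange inequality. Choose $B$ containing a basis of $T$ and a basis of $T\cup I$. Put $a=\chi^T$, and put $z_{I,v}=1$ for the $\beta_I(T)$ elements $v\in I\setminus(T\cup B)$ and $z=0$ elsewhere. For $(u,v)\in X(B)$, if $v\in T$ then $u\in T$, and if $v\in I$ then $u\in T\cup I$. So (2) holds.

For a fixed basis the exchange inequalities have a useful dual form.

**Definition 5.** A *plan* for $B\in\mathcal B$ and $x\in\mathbb R^{E\cup\mathcal J}$ is a vector $\pi\in\mathbb R_+^{X(B)}$ with

$$\sum_v\pi_{uv}=1-x_u\quad(u\in B),\qquad \sum_u\pi_{uv}=x_v\quad(v\notin B), \tag{4}$$

$$\sum_{u\notin I}\pi_{uv}\ge x_I\qquad(I\in\mathcal J,\ v\in I\setminus B). \tag{5}$$

Condition (5) says that a missing element of $I$ enters at rate at least $x_I$ without displacing another element of $I$.

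**Lemma 6.** *Given $B$ and a rational $x$, one can find in polynomial time either a plan or an exchange inequality at $B$ that $x$ violates. The encoding length of that inequality is polynomial in $n+|\mathcal J|$.*

*Proof.* Apply Farkas' lemma with multipliers $-a_u$ and $a_v$ for (4) and $z_{I,v}$ for (5). It shows that no plan exists if and only if $x$ violates (3) for some $(a,z)$ with $z\ge0$ satisfying (2). In that case maximize the violation subject to (2), $-1\le a\le1$ and $0\le z\le1$, and take an optimal vertex. □

## 3 Two-Sided Rounding

Let $x$ satisfy (1) and $x_E\in[0,1]^E$. For $I\in\mathcal J$ put

$$m_I=\frac{\sum_{e\in I}(1-x_e)}{1-x_I}\quad\text{if }x_I<1,\qquad m_I=1\quad\text{if }x_I=1 .$$

By (1) we have $1\le m_I\le|I|$, and so $x_I^{m_I}\ge x_I^{|I|}$.

**Theorem 7.** *There is a deterministic algorithm that takes $M$, $\mathcal J$, a point $x\in\mathbb Q^{E\cup\mathcal J}$ and $\varepsilon>0$, and runs in time polynomial in the input length and $1/\varepsilon$. It returns one of two things. The first is an inequality that is valid for $Q_M^{\mathcal J}$, is violated by $x$, and has encoding length polynomial in $n+|\mathcal J|$. The second is an explicit distribution $\mu$ on $\mathcal B$. In the second case $x$ satisfies (1), and for $B\sim\mu$:*

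1. *$\Pr[e\in B]=x_e$ for all $e\in E$.*
2. *$\Pr[I\subseteq B]\ge x_I^{m_I}-\varepsilon$ for all $I\in\mathcal J$.*
3. *$\mathbb E\,g(B)\ge g(x_E)-\varepsilon\|g\|$ for every submodular polynomial $g$ whose non-linear monomials belong to $\mathcal J$. In particular, $\Pr[I\subseteq B]\le\prod_{e\in I}x_e+\varepsilon$ for all $I\in\mathcal J$.*

The algorithm repeats one random operation, which we analyze first. Fix $x$ with (1) and $x_E\in Q_M$, and let $\pi$ be a plan for $B$. A *step* moves from $B$ to $B'=B-u+v$ with probability $\pi_{uv}/n$, and otherwise sets $B'=B$. This is well defined because $\sum\pi_{uv}\le|B|\le n$. By (4),

$$\mathbb E\,\chi^{B'}_e=\chi^B_e+\frac{x_e-\chi^B_e}{n}. \tag{6}$$

The first lemma follows the number of elements that a monomial is missing.

**Lemma 8.** *Let $I\in\mathcal J$, $c=x_I$, $h=\sum_{e\in I}(1-x_e)$, $H=|I\setminus B|$ and $H'=|I\setminus B'|$. For $0<s<1$,*

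$$\mathbb E\,s^{H'}-s^H\ge\frac{1-s}{n}\Big[\big(c+(1-c)s\big)Hs^{H-1}-hs^H\Big].$$

*Proof.* Let $\pi^-$ be the sum of the $\pi_{uv}$ with $u\notin I$, $v\in I$, and let $\pi^+$ be the sum of those with $u\in I$, $v\notin I$. Then $H'=H\pm1$ with probability $\pi^\pm/n$, and $H'=H$ otherwise. Summing (6) over $I$ gives $\pi^+-\pi^-=h-H$. Summing (5) over $v\in I\setminus B$ gives $\pi^-\ge cH$. Therefore

$$\begin{aligned}
n(\mathbb E\,s^{H'}-s^H)&=(1-s)s^{H-1}(\pi^--s\pi^+)\\
&=(1-s)s^{H-1}\big((1-s)\pi^-+sH-sh\big)\\
&\ge(1-s)s^{H-1}\big((c+(1-c)s)H-sh\big).\qquad\square
\end{aligned}$$

The second lemma compares a step with independent resampling. For a set function $g$ define

$$(Rg)(S)=\frac1n\sum_{e\in E}\big(x_e\,g(S+e)+(1-x_e)\,g(S-e)\big).$$

Thus $R$ picks a uniformly random element $e$ and decides anew, with probability $x_e$, whether it belongs to the set.

**Lemma 9.** *If $g$ is submodular, then $Rg$ is submodular and $\mathbb E\,g(B')\ge(Rg)(B)$.*

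*Proof.* The functions $S\mapsto g(S+e)$ and $S\mapsto g(S-e)$ are submodular, and $Rg$ is a convex combination of them. By submodularity and (4),

$$\begin{aligned}
n\big(\mathbb E\,g(B')-g(B)\big)&=\sum\pi_{uv}\big(g(B-u+v)-g(B)\big)\\
&\ge\sum\pi_{uv}\big(g(B-u)+g(B+v)-2g(B)\big)=n\big((Rg)(B)-g(B)\big).\qquad\square
\end{aligned}$$

*Proof (of Theorem 7).* We follow the distribution of the basis over many steps. To keep its support small, we retain only the expectations of a short list of set functions, called *features*. They are the constant $1$, the functions $S\mapsto\chi^S_e$, and, for $I\in\mathcal J$ and $0\le i\le|I|$:

- the indicator function of $|I\setminus S|=i$;
- the coefficient $\xi_{I,i}(S)$ of $s^i$ in $\prod_{e\in I}\big(x_e+s(\chi^S_e-x_e)\big)$.

All features can be evaluated in polynomial time. We have $\sum_i\xi_{I,i}(S)=\chi^S_I$. Resampling $e$ sends the product $\prod_{e'\in K}(\chi^S_{e'}-x_{e'})$ to zero if $e\in K$ and fixes it otherwise. Hence $R\xi_{I,i}=(1-i/n)\xi_{I,i}$. So the span $\mathcal W$ of $1$, the $\chi_e$ and the $\xi_{I,i}$ is invariant under $R$. It contains all polynomials whose non-linear monomials belong to $\mathcal J$.

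*The algorithm.* Check (1) and $x_E\in Q_M$, and return a violated inequality if there is one. Otherwise let $\mu_0$ be a distribution on at most $n+1$ bases with marginals $x_E$. Put $t^*=\lceil n^2/\varepsilon\rceil$. For $t=0,\dots,t^*-1$ do the following.

- Apply Lemma 6 to each basis in the support of $\mu_t$. If it yields an inequality, return it and stop.
- Compute the distribution $\mu_t'$ that arises from $\mu_t$ by one step.
- Consider the non-negative vectors on the support of $\mu'_t$ that give every feature the same expectation as $\mu_t'$. Let $\mu_{t+1}$ be a basic solution of this system.

Finally return $\mu=\frac1{t^*}\sum_{t<t^*}\mu_t$.

*Running time.* The support of $\mu_t$ is no larger than the number of features. The plans and the feature values depend only on $x$ and the respective basis, so their encoding lengths are polynomial, uniformly in $t$. Passing from $\mu_t$ to $\mu_t'$ multiplies a common denominator by an integer of polynomial length. By Cramer's rule, so does passing to $\mu_{t+1}$. Hence the length of a common denominator grows at most linearly in $t$.

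*Statement 1.* By (6) and induction, every $\mu_t$ has marginals $x_E$.

*Statement 2.* Use the notation of Lemma 8. The claim is trivial for $c=0$ and follows from Statement 1 for $c=1$. So let $0<c<1$. Consider the polynomials

$$\Phi_t(s)=\mathbb E_{B\sim\mu_t}s^{|I\setminus B|},\qquad\Phi=\frac1{t^*}\sum_{t<t^*}\Phi_t .$$

Then $\Phi(0)=\Pr_\mu[I\subseteq B]$. The coefficients of $\Phi_{t+1}$ are expectations of features, so they can be computed from $\mu'_t$. Average Lemma 8 over $\mu_t$ and sum over $t$. For $0<s<1$ this gives

$$\frac{(1-s)t^*}{n}\Big[\big(c+(1-c)s\big)\Phi'(s)-h\Phi(s)\Big]\le\Phi_{t^*}(s)-\Phi_0(s)\le1-\Phi_0(s)\le(1-s)h .$$

The last inequality uses $1-s^H\le(1-s)H$ and $\mathbb E_{\mu_0}H=h$. Thus $\Psi=\Phi+n/t^*$ satisfies

$$\big(c+(1-c)s\big)\Psi'(s)\le h\Psi(s).$$

Since $h=(1-c)m_I$, the function $\Psi(s)\,(c+(1-c)s)^{-m_I}$ is non-increasing on $[0,1]$. Comparing its values at $0$ and $1$ gives $\Psi(0)\ge c^{m_I}\Psi(1)\ge c^{m_I}$. So $\Phi(0)\ge c^{m_I}-\varepsilon$.

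*Statement 3.* For submodular $g\in\mathcal W$, Lemma 9 gives $\mathbb E_{\mu_{t+1}}g=\mathbb E_{\mu'_t}g\ge\mathbb E_{\mu_t}Rg$. The function $Rg$ is again a submodular member of $\mathcal W$. By induction,

$$\mathbb E_{\mu_t}g\ge\mathbb E_{\mu_0}R^tg .$$

Resampling preserves the marginals $x_E$. Conditioned on every element of $I$ having been picked at least once, the set contains $I$ with probability $\prod_{e\in I}x_e$. After $t$ rounds this condition fails with probability at most $n(1-1/n)^t$. Therefore

$$\mathbb E_{\mu_0}R^tg\ge g(x_E)-n(1-1/n)^t\|g\| .$$

The average of the error over $t<t^*$ is at most $n^2\|g\|/t^*\le\varepsilon\|g\|$. The last claim is the case $g(S)=-\chi^S_I$. □

## 4 Bounds and Guarantees for Polynomial Objectives

We write the objective as $f=\sum_jg_j$. A term $g_j$ is *admissible* if

- it has at most one non-linear monomial, of any degree and with any coefficient, or
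- it is submodular and is given by its table of values on a set $C_j\subseteq E$ of variables.

Every polynomial is a sum of admissible terms, and every function of two variables is admissible. For $\rho\ge0$ define

$$\Delta_\rho(g)=\max_{p\in[0,1]^E}\big(\rho\,g^+(p)-g(p)\big).$$

This is the worst-case loss of independent rounding on $g$, measured against $\rho$ times the concave envelope. It does not involve the matroid.

**Theorem 10.** *Let $f=\sum_jg_j$ be a sum of admissible terms. In time polynomial in the input length and $1/\varepsilon$ one can deterministically compute a basis $B$ and a number $U\ge\mathrm{OPT}$ such that, for all $\rho\ge0$ simultaneously,*

$$f(B)\ge\rho\,U-\sum_j\Delta_\rho(g_j)-\varepsilon\sum_j\|g_j\| .$$

The lower bound $x_I^{m_I}$ of Theorem 7 can be much smaller than $\prod_{e\in I}x_e$. The next lemma shows that it is nevertheless as large as what a suitable mixture of independent roundings achieves.

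**Lemma 11.** *Let $x$ satisfy (1) and $x_E\in[0,1]^E$, and let $I\in\mathcal J$. There is a random vector $p\in[0,1]^E$ with*

$$\mathbb E\,p=x_E,\qquad\mathbb E\min_{e\in I}p_e=x_I,\qquad\mathbb E\prod_{e\in I}p_e\le x_I^{m_I}.$$

*Proof.* Put $c=x_I$ and $m=m_I$. For $c=1$ take $p=x_E$. So let $c<1$. By (1), the vector $\big((1-x_e)/(1-c)\big)_{e\in I}$ lies in the integral polytope $\{y\in[0,1]^I:\sum y_e\ge1\}$. Hence there are weights $w_A>0$ on certain non-empty sets $A\subseteq I$ with

$$\sum_Aw_A=1-c,\qquad\sum_{A\ni e}w_A=1-x_e,\qquad\sum_Aw_A|A|=(1-c)m .$$

Let $c_A\ge0$ be numbers with sum $c$, to be chosen below, and put $t_A=c_A/(c_A+w_A)$. With probability $c_A+w_A$, let $p$ equal $t_A$ on $A$, one on $I\setminus A$, and $x_e$ on each $e\notin I$. The two equations of the lemma then hold, and

$$\mathbb E\prod_{e\in I}p_e=\sum_Ac_A\,t_A^{|A|-1}.$$

If $c=0$ or $m=1$, this sum is at most $c=c^m$ for any choice of the $c_A$.

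Otherwise define $\lambda>0$ by $\exp(-\lambda)=c^{m-1}$. Put $\psi(y)=1/(\exp(\lambda/y)-1)$ for $y>0$, and $\psi(0)=0$. The derivative

$$\psi'(y)=\frac1\lambda\left(\frac{\lambda/(2y)}{\sinh(\lambda/(2y))}\right)^2$$

is increasing, so $\psi$ is convex on $[0,\infty)$. Jensen's inequality gives

$$\sum_Aw_A\,\psi(|A|-1)\ge(1-c)\,\psi(m-1)=c .$$

We can therefore choose $c_A\le w_A\psi(|A|-1)$ for all $A$. Then $c_A=0$ if $|A|=1$. If $|A|\ge2$, then $t_A\le\exp(-\lambda/(|A|-1))$. Hence $\sum_Ac_At_A^{|A|-1}\le c\exp(-\lambda)=c^m$. □

*Proof (of Theorem 10).* Let $\mathcal J$ contain the non-linear monomials of all terms. For each term of the second kind, also include all subsets of $C_j$ of size at least two, and use the linearization constraints of [FFM17b]:

$$\sum_{K:\ J\subseteq K\subseteq C_j}(-1)^{|K\setminus J|}x_K\ge0\qquad(J\subseteq C_j). \tag{7}$$

Here $x_\emptyset=1$ and $x_{\{e\}}=x_e$. Let $\hat g$ be the affine function on $\mathbb R^{E\cup\mathcal J}$ obtained by linearizing a polynomial $g$. Call $x$ *accepted* if it satisfies (7) and the algorithm of Theorem 7 returns a distribution. Every rational point of $Q_M^{\mathcal J}$ is accepted.

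*Finding an accepted point of large value.* Scale $f$ so that its coefficients are integers. For an integer $b$ consider

$$K_b=\{x\in Q^{\mathcal J}_M:\hat f(x)\ge b\}.$$

Since $Q_M^{\mathcal J}$ is a 0-1 polytope, $K_b$ has a description by inequalities of polynomial encoding length. Given a separation oracle for such a polyhedron, the ellipsoid method finds a point in it or proves it empty in oracle-polynomial time [GLS93, Theorem 6.4.1].

We answer a query $x$ by testing $\hat f(x)\ge b$ and (7) and then applying Theorem 7. This either separates $x$ from $K_b$ or shows that $x$ is an accepted point with $\hat f(x)\ge b$, in which case we stop. If we never stop, all answers were correct. So each run either finds such an accepted point or proves $\mathrm{OPT}<b$.

Now use binary search, starting from the value of any basis and from a trivial strict upper bound. It ends with an integer $U$, an accepted point $x$ with $\hat f(x)\ge U$, and a proof that $\mathrm{OPT}<U+1$. Thus $U\ge\mathrm{OPT}$.

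*Rounding it.* Let $\mu$ be the distribution for $x$, and output the best basis in its support. It suffices to show for each term $g$ that

$$\mathbb E_\mu\,g\ge\rho\,\hat g(x)-\Delta_\rho(g)-\varepsilon\|g\| . \tag{8}$$

Let $g$ be of the second kind. By Möbius inversion, the left-hand sides of (7) form a distribution on $2^{C_j}$ with moments $x_K$. Hence $\hat g(x)\le g^+(x_E)$. Now (8) follows from Statement 3 and $g(x_E)\ge\rho g^+(x_E)-\Delta_\rho(g)$.

For affine $g$, inequality (8) follows from Statement 1. So let $g=\ell+\gamma\chi_I$ with $\ell$ affine. For any $p$, the set $\{e:p_e\ge\vartheta\}$ with $\vartheta$ uniform in $[0,1]$ has marginals $p$. This shows

$$g^+(p)\ge\ell(p)+\gamma\min_{e\in I}p_e .$$

For the random vector of Lemma 11 we get $\mathbb E\,g^+(p)\ge\hat g(x)$. There are two cases.

1. $\gamma\le0$. Then $g$ is submodular, and $g^+(x_E)\ge\hat g(x)$ by concavity of $g^+$. We conclude as for terms of the second kind.
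2. $\gamma>0$. By Statements 1 and 2 and Lemma 11,
$$\mathbb E_\mu\,g+\varepsilon\gamma\ge\ell(x_E)+\gamma x_I^{m_I}\ge\mathbb E\,g(p)\ge\rho\,\mathbb E\,g^+(p)-\Delta_\rho(g)\ge\rho\,\hat g(x)-\Delta_\rho(g).\qquad\square$$

Our first application treats each monomial as a term of its own. Put

$$\delta_k^+=\Big(1-\frac1k\Big)k^{-1/(k-1)},\qquad\delta_k^-=\Big(1-\frac1k\Big)^k .$$

These constants are known as convexification errors of a single monomial on the cube [AGX19]. Note that $\delta_2^+=\delta_2^-=\frac14$.

**Corollary 12.** *Let $f$ be any polynomial, with coefficients $c_I$ on its non-linear monomials. In time polynomial in the input length and $1/\varepsilon$ one can find a basis of value at least*

$$\mathrm{OPT}-\sum_{c_I>0}\big(\delta^+_{|I|}+\varepsilon\big)c_I-\sum_{c_I<0}\big(\delta^-_{|I|}+\varepsilon\big)|c_I| .$$

*The same holds for optimization over independent sets.*

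*Proof.* Take $\rho=1$. The affine part of $f$ has $\Delta_1=0$. For $|I|=k$, the concave envelopes of $\chi_I$ and $-\chi_I$ are $\min_{e\in I} p_e$ and $-\max\{0,\sum_{e\in I}p_e-k+1\}$. Lowering all $p_e$ to their minimum gives $\Delta_1(\chi_I)=\max_{t\in[0,1]}(t-t^k)=\delta_k^+$. Replacing them by their mean gives $\Delta_1(-\chi_I)=\max_{t\in[0,1]}\big(t^k-\max\{0,kt-k+1\}\big)=\delta^-_k$. □

Next let $\Gamma$ be a fixed finite set of non-negative admissible functions. In the problem $\mathrm{Max}(\Gamma)$, the objective is a non-negative combination of members of $\Gamma$, each applied to a tuple of distinct elements, and is maximized over bases. Let $\kappa(\Gamma)$ be the largest $\rho\le1$ with $g\ge\rho g^+$ on the cube for all $g\in\Gamma$. This is the *correlation gap* [ADSY12], written as a number in $[0,1]$.

**Corollary 13.** *For every $\varepsilon>0$, $\mathrm{Max}(\Gamma)$ has a deterministic polynomial-time approximation algorithm with ratio $\kappa(\Gamma)-\varepsilon$.*

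*Proof.* There is a basis $B$ with $B\cap C=J$ if and only if $J$ is independent and $E\setminus(C\setminus J)$ has full rank. So we can recognize and delete the terms that vanish on all bases. Each remaining term satisfies $\|g_j\|\le K\cdot\mathrm{OPT}$ for a constant $K$ depending on $\Gamma$. Apply Theorem 10 with $\rho=\kappa(\Gamma)$, dividing $\varepsilon$ by $K$ times the number of terms. □

For $a,b\in[0,1]$ we have

$$a+b-ab\ge\tfrac34\min\{1,a+b\},\qquad a+b-2ab\ge\tfrac12\min\{a+b,\,2-a-b\},$$

with equality at $a=b=\frac12$. Negating variables does not change the correlation gap. So $\kappa=\frac34$ for Max-2SAT, and $\kappa=\frac12$ for systems of constraints $x_e=x_{e'}$ and $x_e\ne x_{e'}$. Both problems contain terms that are not submodular.

### 4.1 Comparison with the Hierarchies

We apply the hierarchies of [FFM17b] and [SA90] to bases by including the equation $\sum_ex_e=r(E)$. Level $l$ of the former requires that, for each set $W$ of $l$ elements, the original variables and the monomials on $W$ are the moments of a distribution on bases. Level $l$ of the latter multiplies the inequalities of $Q_M$ by products of at most $l$ factors $x_e$ or $1-x_e$ and linearizes. The following instance is modelled on the matroid matching example in [LSV13].

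**Proposition 14.** *Let $N>l\ge2$. There is an instance on $2N$ elements, with an objective counting satisfied constraints $x_e=x_{e'}$, such that $\mathrm{OPT}=2$ and level $l$ of both hierarchies has value at least $N/l$. Theorem 10 with $\varepsilon=1/(2N)$ gives $U\le6$.*

*Proof.* Partition $E$ into $N$ pairs. The bases are the $N$-sets that contain at most one full pair. This matroid is the truncation of the cycle matroid of $K_{2,N}$ to rank $N$. Let $f$ count the pairs that are full or empty. Then $\mathrm{OPT}=2$, and Theorem 10 with $\rho=\frac12$ gives $2\ge U/2-1$.

Let $\mu^0$ be uniform on the bases without a full pair, and $\mu^1$ uniform on the other bases. Consider the signed measure

$$\tilde\mu=(1-t)\mu^0+t\mu^1,\qquad t=\frac N{2l}.$$

It gives $f$ the value $2t=N/l$. We show that its moments are feasible for both hierarchies.

Let $W$ be a union of $l$ pairs. For $J\subseteq W$ let $\lambda_J=\tilde\mu\{B:B\cap W=J\}$. If $J$ has a full or an empty pair in $W$, only $\mu^1$ contributes, so $\lambda_J\ge0$. Under $\mu^1$, the full and the empty pair both lie outside $W$ with probability at least $1-2l/N$. So in the remaining case

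$$\lambda_J\ge2^{-l}\big(1-t+t(1-2l/N)\big)=0 .$$

Choose $J$ with probability $\lambda_J$, and then a uniformly random basis with $B\cap W=J$. Let $e\notin W$. By symmetry, this distribution and $\tilde\mu$ both give the event "$B\cap W=J$ and $e\in B$" the mass $\lambda_J(N-|J|)/(2N-2l)$. Hence they agree on all monomials with at most one element outside $W$. Each constraint of either hierarchy involves only such monomials for some $W$, and it is satisfied by every distribution on bases. □

## 5 Matching Hardness Results

A *unique game* consists of a bipartite multigraph with sides $V_1,V_2$ and a permutation $\sigma_{uv}$ of $\{1,\dots,L\}$ for each edge $uv$. Its value is the largest fraction of edges with $\lambda(u)=\sigma_{uv}(\lambda(v))$ over all labelings $\lambda$. We use the following form of the Unique Games Conjecture [Kho02, Ope26].

**(UG)** *For every $\eta\in(0,\frac12)$ there is an $L$ such that it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

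**Theorem 15.** *Assume (UG). Let $g\colon\{0,1\}^k\to\mathbb Q$, $\rho>0$ and $\Delta<\Delta_\rho(g)$. Consider explicitly presented transversal matroids, and objectives that are convex combinations of copies of $g$. It is NP-hard to find a basis with $f(B)\ge\rho\,\mathrm{OPT}-\Delta$. It is also NP-hard to compute a number $U$ with $\rho U-\Delta\le\mathrm{OPT}\le U$.*

The reduction is summarized in the next lemma, which is proved in the Appendix.

**Lemma 16.** *Let $\nu$ be a distribution on $\{0,1\}^k$ with positive rational probabilities and marginals $p$, and let $\delta>0$. There is an $\eta>0$ with the following property. For each fixed $L$, a unique game can be transformed in polynomial time into transversal matroids $M_1,\dots,M_k$ on disjoint sets $E_1,\dots,E_k$, together with an explicit joint distribution of a variable $Z$ and elements $e_i\in E_i$, such that:*

1. *The elements $e_1,\dots,e_k$ are independent given $Z$.*
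2. *If the game has value at least $1-\eta$, there are bases $B_i$ of $M_i$ for which the law of $(\chi^{B_i}_{e_i})_{i\le k}$ is within total variation distance $\delta$ of $\nu$.*
3. *If the game has value at most $\eta$, then $\mathbb E\,\big|\Pr[e_i\in B_i\mid Z]-p_i\big|\le\delta$ for every $i$ and every basis $B_i$ of $M_i$.*

*Proof (of Theorem 15).* There is a distribution $\nu$ whose marginals $p$ satisfy $\rho\,\mathbb E_\nu g-\Delta>g(p)$. By continuity we may take its probabilities positive and rational. Let $K=\max g-\min g$, and choose $\delta$ with

$$\rho\,(\mathbb E_\nu g-K\delta)-\Delta>g(p)+kK\delta . \tag{9}$$

Apply Lemma 16. Let $M=M_1\oplus\dots\oplus M_k$ and $f(S)=\mathbb E\,g(\chi^S_{e_1},\dots,\chi^S_{e_k})$.

If the game has value at least $1-\eta$, then $\mathrm{OPT}\ge\mathbb E_\nu g-K\delta$. Suppose it has value at most $\eta$. Given $Z$, the $k$ bits are independent, and the partial derivatives of $g$ on the cube are at most $K$ in absolute value. Hence $\mathrm{OPT}\le g(p)+kK\delta$. By (9), the two cases are distinguished by comparing $f(B)$, respectively $\rho U-\Delta$, with $g(p)+kK\delta$. □

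**Corollary 17.** *Assume (UG) and $\mathrm P\ne\mathrm{NP}$. None of the constants $\delta_k^+,\delta_k^-$ in Corollary 12 can be decreased, either for bases or for independent sets. No polynomial-time algorithm for $\mathrm{Max}(\Gamma)$ has a constant ratio larger than $\kappa(\Gamma)$.*

*Proof.* For the first claim apply Theorem 15 with $\rho=1$ to a monomial of degree $k$ with coefficient $\pm1$. For independent sets, add a large multiple of $\sum_ex_e$ to the objective. This leaves the permitted error unchanged and forces the output to be a basis. For the second claim, if $\kappa(\Gamma)<\rho\le1$, then $\Delta_\rho(g)>0$ for some $g\in\Gamma$, and we take $\Delta=0$. □

Finally, admissibility cannot be dropped from Theorem 10, even for terms in three variables.

**Proposition 18.** *Let $g\colon\{0,1\}^3\to\{0,1\}$ vanish exactly at $(1,0,0)$ and $(0,1,1)$. Then $g\ge\frac23g^+$. Under (UG) it is NP-hard to maximize non-negative combinations of copies of $g$ over bases within any constant ratio larger than $\frac12$.*

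*Proof.* After negating the first variable, $g$ vanishes exactly when all three bits are equal. In these coordinates let $s=p_1+p_2+p_3$. By symmetry we may assume $s\le\frac32$. Then

$$g(p)=s-\sum_{i<j}p_ip_j\ge s-\frac{s^2}3\ge\frac23\min\{1,s\}\ge\frac23\,g^+(p).$$

For the hardness, apply Lemma 16 with $k=2$, marginals $(\frac12,\frac12)$, and probability $1-\delta$ that the two bits agree. Replace $M_1$ by the matroid that has a new element $e'$ for each $e\in E_1$ and whose bases contain exactly one of $e,e'$. On every basis, $g(\chi_{e_1},\chi_{e_1'},\chi_{e_2})$ is one exactly if $\chi_{e_1}=\chi_{e_2}$. Take its expectation as the objective.

By Statement 2 of the lemma, the optimum is at least $1-2\delta$ for games of large value. By Statement 1 and Statement 3 with $i=2$, it is at most $\frac12+\delta$ for games of small value. □

## 6 Future Work

Our algorithm separates the exchange inequalities only at the bases that it visits. We do not know the complexity of separating the whole class. For a fixed basis, separation is one small linear program, so these inequalities could be tested in branch-and-cut.

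Proposition 18 shows that the best guarantee for general terms is not given by the correlation gap. Determining it is open already for three variables. It would also be interesting to find the best ratios for special classes such as graphic matroids, and to obtain two-sided rounding for the intersection of two matroids.

## Appendix

The matroids below use a phenomenon familiar from Harper's vertex isoperimetric theorem [Har66]. A function of one coordinate can be changed by a single move at every point, whereas a function such as majority can be changed in this way at few points.

We need some standard facts from [O'D14, Chapters 8 and 10]. Let $\Omega=\mathbb Z_q^L$ carry the uniform measure. Every $y\colon\Omega\to\mathbb R$ has an orthogonal decomposition $y=\sum_Sy^{=S}$, indexed by the sets $S$ of coordinates. The noise operator $\mathsf N$, which resamples each coordinate independently with probability $\theta$, multiplies $y^{=S}$ by $(1-\theta)^{|S|}$. The influences

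$$\operatorname{Inf}_a^{d}(y)=\sum_{S\ni a,\ |S|\le d}\|y^{=S}\|_2^2$$

are convex in $y$. If $y$ takes values in $[0,1]$, each of them is at most one and their sum is at most $d$. Finally, a function $\phi$ of degree at most $d$ satisfies [O'D14, Theorem 10.21]

$$\|\phi\|_4^4\le(9q)^d\|\phi\|_2^4 . \tag{10}$$

Write $\omega\sim\omega'$ if the two points differ in at most one coordinate, and put $\nabla\phi(\omega)=\max_{\omega'\sim\omega}|\phi(\omega')-\phi(\omega)|$.

**Lemma 19.** *Let $y\colon\Omega\to[0,1]$ and $\bar p\in[0,1]$ satisfy*

$$\mathbb E[(y-\bar p)\phi]\le\mathbb E\,\nabla\phi\qquad\text{for all }\phi\colon\Omega\to\mathbb R . \tag{11}$$

*If $\operatorname{Inf}^d_a(y)\le\tau$ for all $a$, then*

$$\|\mathsf Ny-\bar p\|_2^2\le\big(16qd(9q)^d\tau\big)^{1/4}+(1-\theta)^{2d}.$$

*Proof.* Constant functions $\phi$ show that $\mathbb E\,y=\bar p$. Let $\phi=\sum_{1\le|S|\le d}y^{=S}$, and let $\phi_a$ be the part of this sum with $a\in S$. Changing coordinate $a$ changes $\phi$ and $\phi_a$ by the same amount. Bound the maximum in $(\nabla\phi)^4$ by the sum over all coordinates $a$ and all $q$ shifts of that coordinate. With (10) this gives

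$$\mathbb E(\nabla\phi)^4\le16q\sum_a\|\phi_a\|_4^4\le16q(9q)^d\sum_a\operatorname{Inf}^d_a(y)^2\le16qd(9q)^d\tau .$$

By (11), $\|\phi\|_2^2=\mathbb E[(y-\bar p)\phi]\le(\mathbb E(\nabla\phi)^4)^{1/4}$. The parts of degree larger than $d$ contribute at most $(1-\theta)^{2d}$ to $\|\mathsf Ny-\bar p\|_2^2$. □

*Proof (of Lemma 16).* Let $q$ be a common denominator of the probabilities of $\nu$. Choose $b=(b_1,\dots,b_k)\colon\mathbb Z_q\to\{0,1\}^k$ mapping the uniform distribution to $\nu$.

Fix a rational $\theta\in(0,1)$ with $k\theta\le\delta/2$. Choose $d$, and then $\tau$, so that the bound in Lemma 19 is at most $\delta^2/4$. Finally choose $\eta\in(0,\frac12)$ with $k\eta\le\delta/2$ and $4d\eta/\tau^2\le\delta/2$. None of these choices depends on $L$.

*The matroids.* Let $G_i$ be the following transversal matroid on $\Omega\times\{1,\dots,q\}$. Place $qp_i$ tokens at each $\omega\in\Omega$. A token at $\omega$ may be matched to any element $(\omega',s)$ with $\omega'\sim\omega$. All tokens can be matched at their own points. So the bases are the sets that can be matched bijectively to the tokens. We note two properties.

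First, for each coordinate $a$, the set $D_{i,a}=\{(\omega,s):b_i(\omega_a)=1\}$ is a basis. Indeed, each line of $\Omega$ in direction $a$ carries $q^2p_i$ tokens and $q^2p_i$ elements of $D_{i,a}$, and they can be matched arbitrarily.

Second, for a basis $B$, the density $y(\omega)=|\{s:(\omega,s)\in B\}|/q$ satisfies (11) with $\bar p=p_i$. To see this, sum the inequality $\phi(\omega')\le\phi(\omega)+\nabla\phi(\omega)$ over the edges of a matching. The result is $\mathbb E[y\phi]\le p_i\,\mathbb E[\phi+\nabla\phi]$.

Let $M_i$ be the direct sum of one copy of $G_i$ for each $v\in V_2$.

*The distribution.* Choose $u\in V_1$ with probability proportional to its degree, and $\omega\in\Omega$ uniformly. Put $Z=(u,\omega)$. Then, independently for each $i$, choose

- a uniformly random edge $uv_i$ at $u$,
- a point $\omega^i$, obtained from $\omega$ by resampling each coordinate with probability $\theta$,
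- a uniformly random $s_i\in\{1,\dots,q\}$.

Let $e_i$ be the element $(\omega^i\circ\sigma_{uv_i},s_i)$ in the copy of $G_i$ for $v_i$, where $(\omega\circ\sigma)_a=\omega_{\sigma(a)}$. There are polynomially many outcomes, and Statement 1 holds by construction.

*Statement 2.* Let $\lambda$ be a labeling of value at least $1-\eta$. In the copy for $v$ take the basis $D_{i,\lambda(v)}$. Each edge $uv_i$ is uniformly distributed among all edges. So with probability at least $1-k\eta-k\theta\ge1-\delta$, all $k$ edges are satisfied and coordinate $\lambda(u)$ is never resampled. In that event the vector of bits equals $b(\omega_{\lambda(u)})$, which has law $\nu$.

*Statement 3.* Fix $i$ and $B_i$. Let $y_v$ be the density of $B_i$ in the copy for $v$. For $u\in V_1$ let $y_u(\omega)$ be the average of $y_v(\omega\circ\sigma_{uv})$ over the edges at $u$. Then

$$\Pr[e_i\in B_i\mid Z]=(\mathsf Ny_u)(\omega).$$

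Property (11) is preserved by permuting coordinates and by averaging, so $y_u$ has it.

Call $u$ *bad* if $\operatorname{Inf}^d_a(y_u)>\tau$ for some $a$, and give $u$ such a label $a$. By convexity, at least a fraction $\tau/2$ of the edges $uv$ at a bad vertex satisfy

$$\operatorname{Inf}^d_{\sigma_{uv}^{-1}(a)}(y_v)\ge\tau/2 .$$

Each $y_v$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $v$ by a uniformly random one of them, and label all remaining vertices arbitrarily. The expected value of this labeling is at least $\Pr[u\text{ is bad}]\cdot\tau^2/(4d)$. Since the game has value at most $\eta$, we get $\Pr[u\text{ is bad}]\le\delta/2$.

For every other $u$, Lemma 19 gives $\mathbb E_\omega|(\mathsf Ny_u)(\omega)-p_i|\le\delta/2$. Together these two bounds prove Statement 3. □
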